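\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Kcal}{{\cal K}}
\newcommand{\Fcal}{{\cal F}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Strong Consistency Criterion for\\ Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper finds the necessary and sufficient condition on the
distribution of the noise for kernel ridge regression to converge
almost surely for every kernel and along every sequence of signals.
The condition is stronger than finite variance, so the theorem of Lai,
Robbins, and Wei on the strong consistency of least squares does not
carry over to infinite dimension. It fails even for the Gaussian kernel
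on a square, for which the optimal moment condition is also found.
\end{abstract}

\section{Introduction}

Kernel ridge regression is the posterior mean in a Gaussian model, but
it is routinely applied to data that are not Gaussian. Zhdanov and
Kalnishkan \cite{ZK} showed that one consequence of the model, an
identity between the on-line and batch losses, holds on every sequence
of examples. Another consequence of the model is that the predictions
at a fixed point form a martingale and so converge almost surely,
whatever the signals are. We determine how far this second property
extends.

In finite dimension the answer is classical. Anderson and Taylor
\cite{AT} proved that with Gaussian noise a least squares estimate is
strongly consistent as soon as its variance tends to zero. Lai,
Robbins, and Wei \cite{LRW1,LRW2} proved the same for all i.i.d.\ noise
with zero mean and finite variance; see also \cite{CLW}. Their argument
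is an induction on the number of regressors, which is not available for
kernels.

We prove that without a bound on the dimension finite variance must be
replaced by the condition
\begin{equation}
\label{eq_C}
\int_1^\infty\Bigl(\sup_{z\ge u}z^2\,\Prob(|\eps|>z)\Bigr)
\frac{\ln u}{u}\,du<\infty
\end{equation}
on the noise $\eps$. If (\ref{eq_C}) holds, ridge regression converges
almost surely for all kernels and signals. If it fails, the predictions
at a fixed point can be almost surely unbounded, although the kernel is
continuous, the domain is compact, and the posterior variance tends to
zero uniformly. The same criterion governs ordinary least squares when
the number of regressors grows, however slowly.

The failure also occurs for kernels in common use. For the Gaussian
kernel on a square, $\E\eps^2(\ln\ln(|\eps|+3))^2<\infty$ is sufficient
and no moment condition of smaller order is. On the other hand, finite
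variance suffices for every bounded kernel if the signals are i.i.d.

Almost sure convergence for general sequences of signals is known within
the Gaussian model \cite{BBG}, and posterior consistency is known under
conditions on the design and the noise \cite{CS}. For light-tailed noise
there are confidence bounds at a fixed time \cite{Vakili}. There are also
bounds uniform in time \cite{AY,CG,HS}; these allow adaptively chosen
signals, but their width involves a growing log-determinant. The closest
results to ours come from the theory of orthogonal series. Given the
identity of \cite{ZK}, convergence under $\E|\eps|^{2+\delta}<\infty$
follows from the Erd\H{o}s--Stechkin theorem on lacunary systems
\cite{KS,LW}, which has logarithmic refinements \cite{Bal}. The exact
condition and the negative results are, to our knowledge, new.

Several ideas in the proofs are borrowed. Sufficiency combines the
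dyadic argument of Menshov and Rademacher \cite{KS} with chaining under
adaptive truncation \cite{Oss,AGOZ}. Necessity builds on Menshov's
example of a divergent orthogonal series \cite{KS}, on Tandori's doubly
exponential blocks \cite{Tan}, and, for smooth kernels, on the polynomial
flat limit \cite{DF}. The result for random signals is in the spirit of
Garsia's theorem on rearrangements \cite{Gar}.

Section~\ref{sect_setting} fixes the notation,
Section~\ref{sect_criterion} states the theorems, and
Section~\ref{sect_cor} derives corollaries. Sufficiency is proved in
Section~\ref{sect_suff}, necessity in Section~\ref{sect_nec}, and the
result on random signals in Section~\ref{sect_random}. The appendix
contains a standard moment bound.

\section{Kernel Ridge Regression with Noisy Outcomes}
\label{sect_setting}

\subsection{Regression}

Let $\Kcal$ be a kernel on a domain $X$ with the reproducing kernel
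Hilbert space $\Fcal$, and fix a ridge $a>0$. For signals
$x_1,x_2,\ldots\in X$ and outcomes $y_1,y_2,\ldots\in\R$ put
$K_T=(\Kcal(x_i,x_j))_{i,j\le T}$, $k_T(x)=(\Kcal(x_i,x))_{i\le T}$, and
$Y_T=(y_i)_{i\le T}$. The ridge regression function and the posterior
variance after $T$ examples are
\begin{align*}
f_T(x)&=Y_T'(K_T+aI)^{-1}k_T(x)=\sum_{i\le T}w_T(i,x)y_i\enspace,\\
v_T(x)&=\Kcal(x,x)-k_T'(x)(K_T+aI)^{-1}k_T(x)\enspace,
\end{align*}
with $f_0=0$ and $v_0(x)=\Kcal(x,x)$. We call $w_T(i,x)$ the {\em weight}
of example $i$ and set it to zero for $i>T$. Let $\gamma_t=f_{t-1}(x_t)$
and $d_t=v_{t-1}(x_t)$. Theorem~1 and Lemma~3 of \cite{ZK} state that for
all signals and outcomes
\begin{align}
\sum_{t=1}^T\frac{(y_t-\gamma_t)^2}{1+d_t/a}
&=\min_{g\in\Fcal}\left(\sum_{t=1}^T(g(x_t)-y_t)^2+a\|g\|_\Fcal^2\right)
\enspace,\label{eq_identity}\\
\prod_{t=1}^T(1+d_t/a)&=\det(I+K_T/a)\enspace.\label{eq_det}
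\end{align}

Replacing $(\Kcal,a)$ by $(\Kcal/a,1)$ preserves $f_T$, divides $v_T$ by
$a$, and multiplies squared norms in $\Fcal$ by $a$. In the rest of this
subsection and in Sections~\ref{sect_suff}--\ref{sect_random} we
therefore take $a=1$.

Let $\phi_x=\Kcal(x,\cdot)$ and
$A_T=I+\sum_{i\le T}\phi_{x_i}\otimes\phi_{x_i}$, so that
$f_T=A_T^{-1}\sum_{i\le T}y_i\phi_{x_i}$. For $g=A_T^{-1}\phi_x$, $i\le T$,
and $f\in\Fcal$ we have the standard formulas
\begin{equation}
\label{eq_feature}
\begin{gathered}
w_T(i,x)=g(x_i),\qquad
v_T(x)=g(x)=\|g\|_\Fcal^2+\sum_iw_T(i,x)^2\enspace,\\
f(x)-\sum_iw_T(i,x)f(x_i)=\langle f,g\rangle_\Fcal\enspace.
\end{gathered}
\end{equation}
Also $v_T(x)=\min_{w\in\R^T}(\|\phi_x-\sum_iw_i\phi_{x_i}\|_\Fcal^2+\|w\|^2)$.
Thus removing signals can only increase $v_T(x)$. Averaging over nearby
signals shows that $v_T(x)\to0$ if $\Kcal$ is continuous and $x$ is a
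limit point of the sequence of signals.

\subsection{Noise and Consistency}

Unless stated otherwise, the signals are arbitrary but not random, and
\[
y_t=f(x_t)+\eps_t,\qquad f\in\Fcal\enspace,
\]
where the $\eps_t$ are independent copies of a variable $\eps$ with
$\E\eps=0$.

A {\em test distribution} is a probability measure $\mu$ on $X$ for which
$\Kcal$ is measurable and $\int\Kcal(x,x)\,d\mu<\infty$. It need not be
related to the signals and may be concentrated at one point. We write
$\|\cdot\|_\mu$ for the norm of $L_2(\mu)$ and $v_T(\mu)=\int v_T\,d\mu$.

By (\ref{eq_feature}), if $\E\eps^2<\infty$ and $v_T(x)\to0$, then
$f_T(x)\to f(x)$ in mean square. The condition $v_T(x)\to0$ cannot be
weakened, because for $f=\Kcal(x,\cdot)$ we have
$f(x)-\E f_T(x)=v_T(x)$. The question is when the convergence is almost
sure.

\section{The Criterion}
\label{sect_criterion}

\begin{theorem}
\label{th_main}
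Let $a>0$.
\begin{enumerate}
\item If (\ref{eq_C}) holds, then for every kernel, sequence of signals,
$f\in\Fcal$, and test distribution $\mu$, the functions $f_T$ converge in
$L_2(\mu)$ almost surely. If $v_T(\mu)\to0$, the limit is $f$.
\item Let $\Kcal$ be the scalar product on the Hilbert cube
$X=\{x\in l_2:|x(j)|\le1/j\text{ for all }j\}$ and let
$x^*=(1,0,\frac13,0,\frac15,\ldots)$. If (\ref{eq_C}) fails, there is a
sequence of signals such that $\sup_xv_T(x)\to0$ and, for every
$f\in\Fcal$,
\[
\sup_T|f_T(x^*)|=\infty\quad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

The Hilbert cube is a continuous image of $[0,1]$, so Part~2 also holds
for a fixed continuous kernel on an interval.

For example, let $\Prob(|\eps|>u)=u^{-2}(\ln u)^{-\beta}$ for large $u$.
The variance is finite for $\beta>1$, whereas (\ref{eq_C}) holds exactly
for $\beta>2$.

\subsection{The Case of a Given Kernel}

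Part~1 is a special case of a maximal inequality that adapts to the
kernel. The relevant quantity is the log-determinant from the regret
bound of \cite{ZK}. Put
\[
D(m)=\min\Bigl(m,\ \sup_{x_1,\ldots,x_m\in X}\ln\det(I+K_m/a)\Bigr)
\enspace.
\]
Call a continuous non-decreasing function $L$ on $[1,\infty)$ {\em
admissible} if $L(u)\ge\ln^2(e+D(m))$ whenever $m\le u^4$. The function
$\ln^2(e+u^4)$ is admissible for every kernel.

The inequality does not need independence. Let $G$ be a non-increasing
function. We say that the noise is {\em dominated by $G$} if, conditionally
on $\eps_1,\ldots,\eps_{t-1}$, each $\eps_t$ has zero mean and satisfies
$|\eps_t|>u$ with probability at most $G(u)$, for all $u>0$. Put
\[
\sigma^2=\int_0^\infty2uG(u)\,du,\qquad h(u)=\sup_{z\ge u}z^2G(z)\le\sigma^2
\enspace.
\]

\begin{theorem}
\label{th_max}
Let $L$ be admissible and let the noise be dominated by $G$, where
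\begin{equation}
\label{eq_CL}
\sigma^2<\infty\quad\text{and}\quad\int_1^\infty h\,dL<\infty\enspace.
\end{equation}
Then for every sequence of signals, $f\in\Fcal$, and test distribution
$\mu$, the functions $f_T$ converge in $L_2(\mu)$ almost surely. Moreover,
for all $s\ge0$ and $\lambda>0$,
\[
\Prob\left(\sup_{T\ge s}\|f_T-f\|_\mu>
\Bigl(\|f\|_\Fcal+\frac{\lambda}{\sqrt a}\Bigr)\sqrt{v_s(\mu)}\right)
\le\frac C{\lambda^2}\enspace,
\]
where $C$ depends only on $G$ and $L$.
\end{theorem}

For $G(u)=\Prob(|\eps|>u)$ and $L(u)=\ln^2(e+u^4)$, condition
(\ref{eq_CL}) is equivalent to (\ref{eq_C}); finite variance follows from
(\ref{eq_C}) because $uG(u)\le h(u)/u$. This gives Part~1 of
Theorem~\ref{th_main}.

The next theorem covers, among others, the Gaussian kernel
$e^{-\kappa\|x-x'\|^2}$ and the inverse multiquadrics.

\begin{theorem}
\label{th_smooth}
Let $\Kcal\ne0$ be an infinitely differentiable translation-invariant
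kernel on $\R^n$, $n\ge2$, with a spectral density. Let $a>0$ and let $x^*$
be the centre of $[0,1]^n$. There are a symmetric distribution of $\eps$
with finite variance and a dense sequence of signals in $[0,1]^n$ such
that $\sup_T|f_T(x^*)|=\infty$ almost surely for every $f\in\Fcal$.

If $\Kcal$ is Gaussian and $\chi\ge0$ satisfies $\chi(u)=o((\ln\ln u)^2)$
as $u\to\infty$, one can also ensure that $\E\eps^2\chi(|\eps|)<\infty$.
\end{theorem}

We do not obtain the exact condition for each individual kernel. In
particular, we do not know whether finite variance suffices for
Mat\'ern kernels in general.

\subsection{The Case of Zero Ridge}

Let $y_t=\sum_j\theta_jx_t(j)+\eps_t$, where each signal $x_t$ is a real
sequence with finitely many non-zero terms. This is a linear model in
which new parameters may appear with time. Suppose that for $T\ge T_0$
the equation $\sum_{i\le T}w(i)x_i=(1,0,0,\ldots)$ is solvable, and let
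$w_T$ be its solution of least norm. The least squares estimate of
$\theta_1$ is $\hat\theta_T=\sum_iw_T(i)y_i$, and its variance is
$\|w_T\|^2\,\E\eps^2$.

\begin{theorem}
\label{th_ls}
If (\ref{eq_C}) holds and $\|w_T\|\to0$, then $\hat\theta_T\to\theta_1$
almost surely. If (\ref{eq_C}) fails, there are signals such that
$\|w_T\|\to0$ and $\sup_T|\hat\theta_T|=\infty$ almost surely. The number
of parameters involved in the first $T$ of these signals can be made to
grow arbitrarily slowly.
\end{theorem}

\subsection{The Case of Random Signals}

\begin{theorem}
\label{th_iid}
Let $\Kcal$ be bounded and measurable. Let the pairs $(x_t,\eps_t)$ be
i.i.d.\ with $\E(\eps_t\mid x_t)=0$ and
$\E(\eps_t^2\mid x_t)\le\sigma^2<\infty$. Then for every $f\in\Fcal$ and
test distribution $\mu$ the functions $f_T$ converge in $L_2(\mu)$ almost
surely. The limit is $f$ on the event $v_T(\mu)\to0$.
\end{theorem}

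\section{Corollaries}
\label{sect_cor}

\subsection{Moment Conditions}

Condition (\ref{eq_C}) lies between two moment conditions.

\begin{corollary}
\begin{enumerate}
\item Condition (\ref{eq_C}) implies $\E\eps^2\ln(1+|\eps|)<\infty$. The two
are equivalent if $u^2\Prob(|\eps|>u)$ is eventually non-increasing.
\item Condition (\ref{eq_C}) follows from $\E\eps^2\ln^2(1+|\eps|)<\infty$.
It does not follow from $\E\eps^2\chi(|\eps|)<\infty$ for any non-negative
$\chi(u)=o(\ln^2u)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $G(u)=\Prob(|\eps|>u)$. We have $h(u)\ge u^2G(u)$, with equality for
large $u$ in the monotone case. This proves Part~1. We also have
$h(u)\le\E(\eps^2;|\eps|>u)$, whence
\begin{equation}
\label{eq_moment}
\int_1^\infty h\,dL\le\E\eps^2L(\max(1,|\eps|))\enspace.
\end{equation}
This proves the first claim of Part~2. For the second, choose $u_1\ge3$ and
$u_{r+1}\ge u_r^2$ with $\sum_r\chi(u_r)/\ln^2u_r<\infty$. Let $\eps$ be
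symmetric, with $|\eps|=u_r$ with probability $(u_r\ln u_r)^{-2}$ and
$\eps=0$ otherwise. Then $\E\eps^2\chi(|\eps|)<\infty$, but each interval
$(\sqrt{u_r},u_r)$ contributes at least $3/8$ to (\ref{eq_C}).
\end{proof}

\begin{corollary}
For the Gaussian kernel on $[0,1]^n$ the conclusion of Part~1 of
Theorem~\ref{th_main} holds if $\E\eps^2(\ln\ln(|\eps|+3))^2<\infty$. For
$n\ge2$ the squared iterated logarithm cannot be replaced by a function
of smaller order.
\end{corollary}

\begin{proof}
For this kernel $D(m)=O((\ln m)^{n+1})$ by \cite[Theorem~5]{SKKS}, so a
multiple of $(\ln\ln(u+3))^2$ is admissible. Apply (\ref{eq_moment}) and
Theorems~\ref{th_max} and~\ref{th_smooth}.
\end{proof}

\subsection{A Bound Uniform in Time}

The following bound gives the finite-dimensional rate of
\cite{LRW1,LRW2} with no dependence on the dimension.

\begin{corollary}
Assume (\ref{eq_C}) and $v_0(\mu)>0$. Let $p>1$ and $\delta\in(0,1)$. With
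probability at least $1-\delta$, for all $T$,
\[
\|f_T-f\|_\mu\le\sqrt{2v_T(\mu)}\left(\|f\|_\Fcal+
\frac{C'}{\sqrt{a\delta}}
\Bigl(1+\log_2\frac{v_0(\mu)}{v_T(\mu)}\Bigr)^{p/2}\right)\enspace,
\]
where $C'$ depends only on $p$ and the distribution of $\eps$.
\end{corollary}

\begin{proof}
For each $k\ge0$ apply Theorem~\ref{th_max} at the first time $s$ with
$v_s(\mu)\le2^{-k}v_0(\mu)$, if there is one, and with
$\lambda=C'(k+1)^{p/2}/\sqrt\delta$. For a suitable $C'$ the failure
probabilities sum to at most $\delta$. For a given $T$ use
$k=\lfloor\log_2(v_0(\mu)/v_T(\mu))\rfloor$.
\end{proof}

\section{The Identity and a Proof of Sufficiency}
\label{sect_suff}

\subsection{Residuals}
\label{subsect_res}

The Sherman--Morrison formula for $A_t^{-1}$ gives
\begin{equation}
\label{eq_update}
f_t-f_{t-1}=c_t\,\frac{y_t-\gamma_t}{\sqrt{1+d_t}},\qquad
c_t^2=v_{t-1}-v_t,\qquad\text{where }
c_t=\frac{A_{t-1}^{-1}\phi_{x_t}}{\sqrt{1+d_t}}\enspace.
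\end{equation}
The normalised residual is linear in the outcomes:
\[
\frac{y_t-\gamma_t}{\sqrt{1+d_t}}=\sum_{i\le t}\nu_{ti}y_i\enspace,
\]
with coefficients depending only on the signals. Put $\nu_{ti}=0$ for $i>t$.

Taking $g=0$ in (\ref{eq_identity}) shows that the matrix $(\nu_{ti})$ has
operator norm at most~1. Since $\nu_{ii}^2=1/(1+d_i)$, the sums
$\ell_i=\sum_{t\ne i}\nu_{ti}^2$ satisfy
\[
\ell_i\le\frac{d_i}{1+d_i}\le\min(1,\ln(1+d_i))\enspace.
\]
Let $S$ be a finite set of indices. Removing the signals outside $S$ can
only increase the $d_i$ with $i\in S$, so (\ref{eq_det}) yields
\begin{equation}
\label{eq_ell}
\sum_{i\in S}\ell_i\le D(|S|)\enspace.
\end{equation}
These are the only properties of the residuals that the maximal
inequality needs.

\begin{proposition}
\label{prop_max}
Let $(\nu_{ti})$ be a $T\times T$ matrix of norm at most 1 and
$\ell_i=\sum_{t\ne i}\nu_{ti}^2$. Let $L$ be continuous and non-decreasing,
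with $L(u)\ge\ln^2(e+\sum_{i\in S}\ell_i)$ whenever $|S|\le u^4$. Let the
noise be dominated by $G$ and let (\ref{eq_CL}) hold. Then for all
elements $c_1,\ldots,c_T$ of a Hilbert space and all $\lambda>0$,
\[
\Prob\left(\max_{t\le T}\Bigl\|\sum_{s\le t}c_s\sum_i\nu_{si}\eps_i\Bigr\|
>\lambda\Bigl(\sum_s\|c_s\|^2\Bigr)^{1/2}\right)\le\frac C{\lambda^2}
\enspace,
\]
where $C$ depends only on $G$ and $L$.
\end{proposition}

The next two subsections prove the proposition.

\subsection{Counting Large Weights}

Assume that $\sum_t\|c_t\|^2=1$. Split $[0,1]$ into consecutive intervals
$E_1,\ldots,E_T$ of lengths $\|c_t\|^2$ and put
\[
w(\theta,i)=\sum_{t:\,c_t\ne0}\frac{|E_t\cap[0,\theta]|}{|E_t|}\,c_t\nu_{ti},
\qquad Z(\theta)=\sum_i\eps_iw(\theta,i)\enspace.
\]
The curve $Z$ is continuous, starts at 0, and passes through all partial
sums in the proposition.

Let $\theta<\theta'$. Then $w(\theta',i)-w(\theta,i)=\sum_tb_t\nu_{ti}$, where
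the $b_t$ do not depend on $i$ and $\|b_t\|^2\le|E_t\cap[\theta,\theta']|$.
The bound on the norm of the matrix and the Cauchy--Schwarz inequality
give, respectively,
\begin{align}
\sum_i\|w(\theta',i)-w(\theta,i)\|^2&\le\theta'-\theta\enspace,
\label{eq_holder}\\
\|w(\theta',i)-w(\theta,i)\|&\le\sqrt{\ell_i(\theta'-\theta)}+
|E_i\cap[\theta,\theta']|^{1/2}\enspace.\label{eq_coord}
\end{align}

A {\em dyadic interval of level $j$} is an interval
$J=[m2^{-j},(m+1)2^{-j})\subseteq[0,1)$. Denote its left end by $\theta_J$
and put
\[
W_J(i)=|J|^{-1/2}\sup_{\theta\in J}\|w(\theta,i)-w(\theta_J,i)\|\le1\enspace.
\]
Indices with $W_J(i)=0$ are omitted from the sums below.

\begin{lemma}
\label{lem_count}
Let $B=20\bigl(h(1)L(1)+\int_1^\infty h\,dL\bigr)$. For every dyadic
interval $J$ and $\lambda\ge4$ we have
$\sum_iG(\lambda/W_J(i))\le B/\lambda^2$.
\end{lemma}

\begin{proof}
We first show that for every set $S$ of indices
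\begin{equation}
\label{eq_MR}
\Bigl(\sum_{i\in S}W_J(i)^2\Bigr)^{1/2}\le
3+\log_2\Bigl(1+\sum_{i\in S}\ell_i\Bigr)\enspace.
\end{equation}
Let $k=\lceil\log_2(1+\sum_{i\in S}\ell_i)\rceil$. Any $\theta\in J$ is
reached from $\theta_J$ by crossing at most one dyadic subinterval of $J$
of each of the lengths $2^{-1}|J|,\ldots,2^{-k}|J|$ and then making a last
step of length at most $2^{-k}|J|$.

Bound the increment of $w(\cdot,i)$ over a subinterval by the square root
of the sum of squared increments over all dyadic subintervals of $J$ of the
same length. This bound does not depend on $\theta$, and by
(\ref{eq_holder}) its $l_2$-norm in $i$ is at most $|J|^{1/2}$. By
(\ref{eq_coord}), the last step is bounded by
$(\ell_i2^{-k}|J|)^{1/2}+|E_i\cap J|^{1/2}$, whose $l_2$-norm over $S$ is at
most $2|J|^{1/2}$. The triangle inequality bounds the left-hand side of
(\ref{eq_MR}) by $k+2$, as required.

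Now let $u_i=4/W_J(i)$ and $S=\{i:u_i\le u\}$, and suppose that
$m=|S|\ge1$. Since $\ell_i\le1$, inequality (\ref{eq_MR}) gives
\[
4\sqrt m/u\le3+\log_2(1+m)\le4m^{1/4}\enspace.
\]
Hence $m\le u^4$. A second application of (\ref{eq_MR}) yields
$\sum_{i:\,u_i\le u}W_J(i)^2\le20L(u)$ for all $u\ge1$. As $h$ is
non-increasing, integrating over its level sets gives
$\sum_iW_J(i)^2h(u_i)\le B$. Finally,
$G(\lambda/W_J(i))\le\lambda^{-2}W_J(i)^2h(u_i)$ for $\lambda\ge4$.
\end{proof}

\subsection{Chaining}

It suffices to consider $\lambda\ge\max(4,\sigma,2\sqrt B)$ and to bound the
probability that $\sup\|Z\|$ exceeds an absolute multiple of $\lambda$. Put
$q=B/\lambda^2\le1/4$.

Call an index $i$ {\em large for $J$} if $|\eps_i|W_J(i)>\lambda$. Given the
past, this has probability at most $p_{J,i}=G(\lambda/W_J(i))$, and
$\sum_ip_{J,i}\le q$ by Lemma~\ref{lem_count}. By successive conditioning,
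the probability that some $j+1$ indices are large for a given $J$ is at
most $q^{j+1}$. Let $\Omega$ be the event that, for each $j\ge0$, every
interval of level $j$ has at most $j$ large indices. Then
\[
1-\Prob(\Omega)\le\sum_{j\ge0}2^jq^{j+1}\le2q\enspace.
\]

Let $\eps_i^J=0$ if $i$ is large for some dyadic interval $J'\supseteq J$,
and $\eps_i^J=\eps_i$ otherwise. Let $\Delta_J(i)$ be the increment of
$w(\cdot,i)$ over the left half of $J$ and put
$U_J=\sum_i\eps_i^J\Delta_J(i)$.

Fix $\theta\in[0,1)$. Let $J_0\supset J_1\supset\ldots$ be the dyadic
intervals containing it and $\theta_0,\theta_1,\ldots$ their left ends. Let
$j(i)$ be the first $j$ such that $i$ is large for $J_j$. Then
\[
\eps_iw(\theta,i)=\sum_{j<j(i)}\eps_i\bigl(w(\theta_{j+1},i)-w(\theta_j,i)\bigr)
+\eps_i\bigl(w(\theta,i)-w(\theta_{j(i)},i)\bigr)\enspace,
\]
where the last term is absent if $j(i)=\infty$. Summed over $i$, the terms
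with a given $j$ in the first sum equal 0 or $U_{J_j}$.

On $\Omega$ at most $j$ indices have $j(i)=j$; in particular, $j(i)\ge1$. Such
an index is not large for $J_{j-1}$, which contains both $\theta$ and
$\theta_j$. Its last term therefore has norm at most $2\lambda2^{-(j-1)/2}$.
Thus on $\Omega$
\begin{equation}
\label{eq_chain}
\sup_\theta\|Z(\theta)\|\le\sum_{j\ge0}\max_{|J|=2^{-j}}\|U_J\|
+2\lambda\sum_{j\ge1}j2^{-(j-1)/2}\enspace.
\end{equation}

It remains to bound $U_J$ for $J$ of level $j$. Let $m_i$ be the conditional
mean of $\eps_i^J$ given the past. Since $\eps_i$ has zero conditional mean,
the Cauchy--Schwarz inequality gives
$|m_i|\le\sigma(\sum_{J'\supseteq J}p_{J',i})^{1/2}$. By (\ref{eq_holder}),
\[
\sum_i|m_i|\,\|\Delta_J(i)\|\le\sigma\sqrt{(j+1)q}\,2^{-j/2}\enspace.
\]
The sum of these bounds over $j$ is at most an absolute multiple of
$\lambda$.

The remainder $M_J=\sum_i(\eps_i^J-m_i)\Delta_J(i)$ is a sum of martingale
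differences of norm at most $2\lambda2^{-j/2}$. Their conditional second
moments are at most $\sigma^2\|\Delta_J(i)\|^2$, and these numbers sum to at
most $\sigma^22^{-j}$. Lemma~\ref{lem_fourth} in the appendix gives
$\E\|M_J\|^4\le18\lambda^2\sigma^24^{-j}$. There are $2^j$ intervals of level
$j$, so
\[
\biggl(\E\Bigl(\sum_{j\ge0}\max_{|J|=2^{-j}}\|M_J\|\Bigr)^4\biggr)^{1/4}
\le(18\lambda^2\sigma^2)^{1/4}\sum_{j\ge0}2^{-j/4}\enspace.
\]
By Markov's inequality, the sum of the maxima exceeds $\lambda$ with
probability at most an absolute multiple of $\sigma^2/\lambda^2$. Together
with (\ref{eq_chain}) this proves Proposition~\ref{prop_max}.

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{th_max}]
Write $f_T=\bar f_T+Z_T$, where $\bar f_T$ and $Z_T$ are the ridge regression
functions for the outcomes $f(x_t)$ and $\eps_t$, respectively. By
(\ref{eq_feature}),
\begin{equation}
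\label{eq_bias}
\|\bar f_T-f\|_\mu^2\le\|f\|_\Fcal^2\,v_T(\mu),\qquad
\E\|Z_T\|_\mu^2\le\sigma^2v_T(\mu)\enspace.
\end{equation}
For the outcomes $f(x_t)$ the squares of the normalised residuals sum to
at most $\|f\|_\Fcal^2$ by (\ref{eq_identity}). Since
$\sum_t\|c_t\|_\mu^2\le v_0(\mu)$, formula (\ref{eq_update}) shows that
$\bar f_T$ converges in $L_2(\mu)$.

By (\ref{eq_ell}), Proposition~\ref{prop_max} applies to the matrix of
Subsection~\ref{subsect_res}. Replacing $c_1,\ldots,c_s$ by zero and letting
$T\to\infty$, we get
\[
\Prob\Bigl(\sup_{T\ge s}\|Z_T-Z_s\|_\mu>\lambda\sqrt{v_s(\mu)-v_\infty}\Bigr)
\le C/\lambda^2\enspace,
\]
where $v_\infty=\lim_Tv_T(\mu)$. Hence $Z_T$ is almost surely a Cauchy
sequence. The inequality of the theorem follows from this bound,
(\ref{eq_bias}), and Chebyshev's inequality for $Z_s$.
\end{proof}

\begin{proof}[Proof of the first claim of Theorem~\ref{th_ls}]
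Extend the vectors $w_t$ by zeroes. For $s\le t$ the vector $w_s$ solves the
equation that defines $w_t$, so $w_s-w_t$ is orthogonal to $w_t$. It follows
that the increments $w_t-w_{t-1}$ are pairwise orthogonal and that their
squared norms over $t>s$ sum to at most $\|w_s\|^2$.

Apply Proposition~\ref{prop_max} with $L(u)=\ln^2(e+u^4)$, with the
normalised non-zero increments as the non-zero rows, and with their norms
as the $c_t$. As above, $\hat\theta_T-\theta_1=\sum_iw_T(i)\eps_i$ converges
almost surely. It tends to 0 in mean square, so the limit is 0.
\end{proof}

\section{Large Weights and a Proof of Necessity}
\label{sect_nec}

In each construction a group of examples is read first. Later examples
then shift the weights within the group so that many of its members, one
after another, become unusually influential. One large noise value in the
group is then enough to spoil a prediction.

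\subsection{From Weights to Divergence}

In this section $G(u)=\Prob(|\eps|>u)$ and $G(\infty)=0$.

\begin{lemma}
\label{lem_div}
Let $Z_T=\sum_{i\le T}w_T(i)\eps_i$ with non-random weights, and let the
numbers $W_i=\sup_T|w_T(i)|$ be bounded. If $\sum_iG(R/W_i)=\infty$ for every
$R>0$, then $\sup_T|Z_T|=\infty$ almost surely.
\end{lemma}

\begin{proof}
Boundedness of $Z_T$ is a tail event. Suppose that it has probability~1.
Let $\eps_i'$ and $Z_T'$ be independent copies. L\'evy's inequality
\cite[Proposition~2.3]{LT} states that
$\Prob(\max_i\|\xi_i\|>R)\le2\Prob(\|\sum_i\xi_i\|>R)$ for independent
symmetric vectors $\xi_i$. Applying it to the maximum norm over a finite
horizon and passing to the limit, we get
\[
\Prob\bigl(\sup_i|\eps_i-\eps_i'|W_i>R\bigr)\le
2\Prob\bigl(\sup_T|Z_T-Z_T'|>R\bigr)<1
\]
for some $R$. By the second Borel--Cantelli lemma,
$\sum_i\Prob(|\eps_i-\eps_i'|W_i>R)<\infty$. If $m$ is a median of $|\eps|$,
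then $\Prob(|\eps_i-\eps_i'|>u)\ge G(u+m)/2$. Hence $\sum_iG(R'/W_i)<\infty$
for $R'=R+m\sup_iW_i$, a contradiction.
\end{proof}

For ridge regression we take $w_T(i)=w_T(i,x^*)$. By (\ref{eq_feature}), these
weights and the noise-free part $\bar f_T(x^*)$ are bounded. It is therefore
enough to make the series in the lemma diverge.

\subsection{A Construction on Many Scales}

Let $n_k=2^{2^k}$. Let $\Pi_q$ be the projection in $\R^Q$ that sets the first
$q$ coordinates to zero. The next lemma places one example of Menshov's
type in each frequency band $(n_{k-1},n_k]$. All of them share the same unit
vector $b_0$, which is why the contributions of different scales add up in
(\ref{eq_C}).

\begin{lemma}
\label{lem_frame}
Let $1\le k_0\le k_1$ and let $M_k>2n_k$, $k_0\le k\le k_1$, be integers. There
are $Q$, an orthonormal base $b_0,\ldots,b_{Q-1}$ of $\R^Q$, and vectors
$z_{k,i}$, $1\le i\le M_k$, with the following properties for each $k$.
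\begin{enumerate}
\item The $z_{k,i}$ are combinations of the $b_j$ with $2n_{k-1}<j\le2n_k$, with
coefficients at most $\sqrt{2/M_k}$ in absolute value, and
$\sum_iz_{k,i}z_{k,i}'$ is the projection on the span of these $b_j$.
\item For at least $M_k/3$ indices $i$ we have
$\max_q\langle z_{k,i},\Pi_qb_0\rangle\ge2^{k-5}/\sqrt{M_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be a common multiple of the $M_k$ and $\alpha_l=2\pi(l-\frac12)/Q$,
$l=1,\ldots,Q$. Put $b_0(l)=Q^{-1/2}$ and, for $1\le m\le n_{k_1}$,
\[
b_{2m-1}(l)=\sqrt{2/Q}\,\sin m\alpha_l,\qquad
b_{2m}(l)=\sqrt{2/Q}\,\cos m\alpha_l\enspace.
\]
Complete these vectors to an orthonormal base. With $\theta_i=2\pi i/M_k$ and
$m$ ranging over $(n_{k-1},n_k]$, let
\[
z_{k,i}=\sqrt{2/M_k}\sum_m(b_{2m-1}\cos m\theta_i-b_{2m}\sin m\theta_i)\enspace.
\]
Part~1 follows from the orthogonality of sines and cosines on the grid
$\theta_1,\ldots,\theta_{M_k}$.

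We have $z_{k,i}(l)=2(QM_k)^{-1/2}\sum_m\sin m(\alpha_l-\theta_i)$. For
$q=Qi/M_k$ the sum over $l>q$ telescopes and gives
\[
\langle z_{k,i},\Pi_qb_0\rangle=\frac1{\sqrt{M_k}}\sum_m
\frac{1-\cos m\theta_i}{Q\sin(\pi m/Q)}\ge
\frac1{\pi\sqrt{M_k}}\sum_m\frac{1-\cos m\theta_i}m\enspace.
\]
Let $H=\sum_m1/m\ge2^{k-2}$. The last sum lies in $[0,2H]$ and its average over
$i$ is $H$. It is therefore at least $H/2$ for at least a third of the
indices, which proves Part~2.
\end{proof}

Suppose that (\ref{eq_C}) fails. Splitting the integral at the points $n_k$
shows that $\sum_k4^kh(n_k)=\infty$. Let $\eta_k$ be the supremum of $u^2G(u)$
over $[n_k,n_{k+1})$. As $h(n_k)\le\sum_{l\ge k}\eta_l$, we get
$\sum_k4^k\eta_k=\infty$. So there are $u_k\ge n_k$ with
$\sum_k4^ku_k^2G(u_k)=\infty$.

Given $\rho>0$ and $r\ge1$, put $M_k=\lfloor(\rho2^{k-7}u_k/r)^2\rfloor$. Then
$M_k/n_k^2\to\infty$, and for every large $k_0$ there is $k_1$ such that
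\begin{equation}
\label{eq_stage}
\frac{\rho2^{k-7}}{\sqrt{M_k}}\ge\frac r{u_k}\quad(k_0\le k\le k_1),\qquad
\sum_{k=k_0}^{k_1}\frac{M_k}3G(u_k)\ge1\enspace.
\end{equation}

\begin{proof}[Proof of Part~2 of Theorem~\ref{th_main}]
After the reduction to unit ridge the vectors $\phi_x$ range over
$X'=a^{-1/2}X$, where $a$ is the original ridge. For any finitely supported
$z\in l_2$ we can add $zz'$ to $A_t$ by presenting $z/\sqrt m\in X'$ exactly
$m$ times, for a large $m$.

We proceed in stages $r=1,2,\ldots$. Let $\rho=a^{-1/2}/(2r-1)$, choose
$k_0,k_1$ as in (\ref{eq_stage}), and apply Lemma~\ref{lem_frame}. Embed $\R^Q$
in $l_2$ by sending $b_0$ to the unit vector of coordinate $2r-1$, and
$b_1,b_2,\ldots$ to those of the first unused even coordinates
$j_0+2,j_0+4,\ldots$. The projection of $\phi_{x^*}$ on this copy of $\R^Q$ is
$\rho b_0$. The vector $z_{k,i}$ is supported on coordinates up to $j_0+4n_k$
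and its entries are at most $\sqrt{2/M_k}=o(1/n_k)$ in absolute value. So all
$z_{k,i}$ belong to $X'$ if $k_0$ was taken large enough.

Present each $z_{k,i}$ once. Then add $b_jb_j'$ for every $b_j$ outside their
span, after which $A_t=2I$ on $\R^Q$. Next add $\Lambda e_qe_q'$ for the
standard unit vectors $e_1,\ldots,e_Q$ of $\R^Q$ in turn. After $q$ of them
$A_t=2I+\Lambda(I-\Pi_q)$ on $\R^Q$, so the weight of the example $z_{k,i}$ tends
to $\frac\rho2\langle z_{k,i},\Pi_qb_0\rangle$ as $\Lambda\to\infty$.

Fix a large $\Lambda$. For each $k$ at least $M_k/3$ examples have
$W_i\ge\rho2^{k-7}/\sqrt{M_k}$. By (\ref{eq_stage}), the stage contributes at
least 1 to $\sum_iG(R/W_i)$ for every $R\le r$. Hence Lemma~\ref{lem_div}
applies.

End each stage by adding to $A_t$ the projection on all coordinates used
so far. This does not affect the coordinates of later stages. Every
coordinate is used eventually, so $\sup_xv_T(x)\to0$.
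\end{proof}

\begin{proof}[Proof of the remaining claims of Theorem~\ref{th_ls}]
Start with the example $y_1=\theta_1+\eps_1$. Suppose that $\|w_T\|^2=v$ before
stage $r$. Put $\rho=\sqrt{v/2}$, apply (\ref{eq_stage}) and
Lemma~\ref{lem_frame}, and introduce new parameters $\zeta\in\R^Q$. Present
examples with the following means: first $\langle z_{k,i},\zeta\rangle$; then
$\langle b_j,\zeta\rangle$ for the $b_j$ outside the span of the $z_{k,i}$; then
$\theta_1/\rho-\langle b_0,\zeta\rangle$; and finally
$\sqrt\Lambda\,\zeta(1),\ldots,\sqrt\Lambda\,\zeta(Q)$.

After $q$ of the final examples let $B_q=I+\Lambda(I-\Pi_q)$. The least squares
estimate of $\theta_1$ from this stage alone gives $z_{k,i}$ the weight
$\rho\langle z_{k,i},B_q^{-1}b_0\rangle$. The squared norm of its weight vector
is $\rho^2(1+\langle b_0,B_q^{-1}b_0\rangle)\le v$.

Only $\theta_1$ is shared with the earlier stages. The overall estimate is
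therefore the average of the old and the new estimates with coefficients
inversely proportional to the squared norms. The new one has coefficient at
least $1/2$, and $\|w_T\|^2\le v/2$. Since $B_q^{-1}\to\Pi_q$ as
$\Lambda\to\infty$, we conclude by (\ref{eq_stage}) and Lemma~\ref{lem_div} as
before. Inserting zero signals before a stage changes no weights and delays
the new parameters for as long as we wish.
\end{proof}

\subsection{Smooth Kernels}

On a very short segment a smooth kernel acts like polynomial regression of
high degree. Displacing the signals slightly across the segment adds the
transversal derivative as one more regressor. This leaves enough freedom to
reproduce one scale of the construction.

\begin{lemma}
\label{lem_smooth}
Under the conditions of Theorem~\ref{th_smooth}, for every finite sequence
of signals there is $c>0$ with the following property. For every large $N$
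there are an integer $M\ge1$ and a finite continuation of the sequence in
$[0,1]^n$ in which at least $NM/5$ new examples attain a weight at $x^*$ of
absolute value at least $c\ln N/\sqrt{NM}$. For the Gaussian kernel one can
take $M\le\exp(N^4)$.
\end{lemma}

\begin{proof}
{\em The transversal derivative.}
Let $A$ be the operator $A_t$ of the given sequence. Put
$x^0=x^*-(0,\tau,0,\ldots,0)$, $\beta(g)=\partial_2g(x^0)$, and
\[
\Fcal_0=\{g\in\Fcal:\partial_1^mg(x^0)=0\text{ for }0\le m\le N\}\enspace.
\]
Let $S(\xi)$ be the spectral density. Partial derivatives at a point are
bounded functionals on $\Fcal$. Their scalar products are those of the
corresponding monomials in $\mathrm i\xi$ in $L_2(S)$, so they are linearly
independent. The norm of $\beta$ on $\Fcal_0$ is at least the distance $\rho$
in $L_2(S)$ from $\xi_2$ to the functions of $\xi_1$. This distance is positive
because $S$ is a density, and it does not depend on $N$ or $\tau$.

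Let $b\in\Fcal_0$ satisfy $\langle Ab,q\rangle_\Fcal=\beta(q)$ for all
$q\in\Fcal_0$. Then $\|b\|_\Fcal^2\le\beta(b)$ and
$\rho^2/\|A\|\le\beta(b)\le\|\beta\|^2$. As $b(x^0)=0$, Taylor's formula gives
$b(x^*)\ge\tau\beta(b)-C\tau^2$ with $C$ independent of $N$. We can therefore fix
$\tau\in(0,1/4)$ and $c_0>0$, both independent of $N$, such that
\begin{equation}
\label{eq_c0}
b(x^*)/(1+\beta(b))\ge c_0\enspace.
\end{equation}

{\em Two grids.}
Let $Q=2N+1$. Put $s_i=\cos(2\pi i/Q)$ for $|i|\le N$ and
$s_j'=\cos(2\pi(j+\frac12)/Q)$ for $0\le j<N$. For a polynomial $p$ of degree at
most $N$ let $\vec p=(p(s_i))_{|i|\le N}$. These are exactly the even vectors in
$\R^Q$. With the Dirichlet kernel $\Phi(z)=\sin(\pi z)/(Q\sin(\pi z/Q))$ put
\[
e_j(i)=\bigl(\Phi(j+\tfrac12-i)+\Phi(j+\tfrac12+i)\bigr)/\sqrt2,\qquad0\le j<N
\enspace.
\]
By trigonometric interpolation on $Q$ equally spaced points, these even
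vectors are orthonormal and $\langle e_j,\vec p\,\rangle=\sqrt2\,p(s_j')$.

Let $\psi_k=N^{-1/2}\sum_{j<k}(-1)^je_j$ and $\psi=\psi_N$. For $0\le m<N$ we have
$\Phi(m+\frac12)=(-1)^m\alpha_m$, where
$\frac1{\pi(m+1/2)}\le\alpha_m\le\frac1{2m+1}$. For large $N$ and
$N/4\le i\le N/2$ this gives
\begin{equation}
\label{eq_psi}
|\psi_i(i)|=\frac1{\sqrt{2N}}
\Bigl|\sum_{m=0}^{i-1}\alpha_m-\sum_{m=i}^{2i-1}\alpha_m\Bigr|
\ge\frac{\pi^{-1}\ln i-1/2}{\sqrt{2N}}\ge\frac{\ln N}{5\sqrt N}\enspace.
\end{equation}

{\em The signals.}
For a large integer $\Lambda$ put $\delta=\Lambda^{-2}$, $\eta=\Lambda^{-2N-1}$, and
$M=\eta^{-2}$. Present each of the points
$z_i=x^0+(\delta s_i,\eta\psi(i),0,\ldots,0)$, $|i|\le N$, exactly $M$ times. Then,
for $j=0,\ldots,N-1$ in turn, present $z_j'=x^0+(\delta s_j',0,\ldots,0)$ exactly
$\Lambda M$ times.

Below, the constants in $O(\cdot)$ may depend on the kernel, $A$, and $N$, but not
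on $\Lambda$. For $q\in\Fcal$ let
$p_q(s)=\eta^{-1}\sum_{m\le N}\partial_1^mq(x^0)(\delta s)^m/m!$. Since
$\delta^{N+1}/\eta=1/\Lambda$, Taylor's formula gives
\begin{equation}
\label{eq_taylor}
\begin{aligned}
q(z_i)/\eta&=p_q(s_i)+\psi(i)\beta(q)+O(\|q\|_\Fcal/\Lambda)\enspace,\\
q(z_j')/\eta&=p_q(s_j')+O(\|q\|_\Fcal/\Lambda)\enspace.
\end{aligned}
\end{equation}
Since $\eta/\delta^N=1/\Lambda$ and the derivatives are linearly independent, every
polynomial $p$ of degree at most $N$ can be written as
\begin{equation}
\label{eq_extend}
p=p_q\quad\text{with}\quad\|q\|_\Fcal=O(\|\vec p\,\|/\Lambda)\enspace.
\end{equation}

{\em The weights.}
Consider the time $t$ when all copies of $z_0',\ldots,z_{k-1}'$ have just been read.
Let $g=A_t^{-1}\phi_{x^*}$, $\omega(i)=g(z_i)/\eta$, and
$\omega'(j)=\sqrt\Lambda\,g(z_j')/\eta$ for $j<k$. The equation
$A_tg=\phi_{x^*}$ says that for all $q\in\Fcal$
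\begin{equation}
\label{eq_normal}
\langle Ag,q\rangle_\Fcal+\sum_i\omega(i)\frac{q(z_i)}\eta+
\sqrt\Lambda\sum_{j<k}\omega'(j)\frac{q(z_j')}\eta=q(x^*)\enspace.
\end{equation}
Taking $q=g$ shows that $g$, $\omega$, and $\omega'$ have norms $O(1)$. Write
$\approx$ for equality up to $O(\Lambda^{-1/2})$. By (\ref{eq_taylor}),
\[
\omega\approx\vec p_g+\beta(g)\psi,\qquad p_g(s_j')\approx0\quad(j<k)\enspace.
\]
So the odd part of $\omega$ is $\approx0$, and
$\langle\omega,e_j\rangle\approx\beta(g)\langle\psi,e_j\rangle$ for $j<k$. If $\vec p$ is
an even unit vector orthogonal to $e_0,\ldots,e_{k-1}$, then (\ref{eq_normal}) with
$q$ from (\ref{eq_extend}) gives $\langle\omega,\vec p\,\rangle\approx0$. Together these
facts show that
\[
\omega\approx\beta(g)\psi_k\enspace.
\]

Since $\|\vec p_g\|=O(1)$, formula (\ref{eq_extend}) shows that $g$ is within
$O(1/\Lambda)$ of $\Fcal_0$. Hence $\langle Ag,b\rangle_\Fcal\approx\beta(g)$. As
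$p_b=0$, taking $q=b$ in (\ref{eq_normal}) yields
\[
\beta(g)\bigl(1+\beta(b)\|\psi_k\|^2\bigr)\approx b(x^*)\enspace.
\]
By (\ref{eq_c0}), $\beta(g)\ge c_0-O(\Lambda^{-1/2})$. Now let $N/4\le i\le N/2$ and
$k=i$. By (\ref{eq_psi}), $|\omega(i)|\ge c_0\ln N/(10\sqrt N)$ for large $\Lambda$.
Each of the $M$ copies of $z_i$ has the weight $g(z_i)=\omega(i)/\sqrt M$. This
proves the first claim with $c=c_0/10$.

{\em The Gaussian kernel.}
The implied constants are bounded by a fixed polynomial in $N$, $\|A\|$, the norms
of the derivatives of order at most $N+1$, and the constant in
(\ref{eq_extend}). The squared norms of the derivatives are Gaussian moments, so
they are at most $\exp(CN\ln N)$.

The same bound holds for the constant in (\ref{eq_extend}). Indeed, expansion in
Chebyshev polynomials bounds the coefficients of $p$ by $C^N\|\vec p\,\|$. Move the
origin to $x^0$ and let $s$ be the first coordinate of $x$. A Taylor polynomial
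$P(s)$ is realised by $q(x)=e^{-\kappa\|x\|^2}\tilde P(s)$, where $\tilde P$ is the
series $P(s)e^{\kappa s^2}$ truncated at degree $N$. The squared norm of
$e^{-\kappa\|x\|^2}s^m$ is a constant times $m!/(2\kappa)^m$, and the bound follows.

Thus $\Lambda=\lceil\exp(N^2)\rceil$ suffices for large $N$, and then
$M=\Lambda^{4N+2}\le\exp(N^4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_smooth}]
At stage $r$ present the $r$th point of a dense sequence in $[0,1]^n$ and then
apply Lemma~\ref{lem_smooth}. Put
\[
u_r=\frac{r\sqrt{NM}}{c\ln N},\qquad p_r=\frac1{NM}\enspace.
\]
Here $c$ is determined before $N$, and $p_ru_r^2=(r/(c\ln N))^2$. Choose $N$ so
large that $u_r$ exceeds all earlier values and both $p_r$ and $p_ru_r^2$ are at
most $2^{-r}$. For the Gaussian kernel $\ln\ln u_r\le5\ln N$ for large $N$, so we
can also ensure that $p_ru_r^2\chi(u_r)\le2^{-r}$.

Let $\eps$ be symmetric, with $|\eps|=u_r$ with probability $p_r$ and $\eps=0$
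otherwise. It has the required moments. Every stage $r>R$ contributes at least
$p_rNM/5=1/5$ to $\sum_iG(R/W_i)$, and Lemma~\ref{lem_div} applies.
\end{proof}

\section{Reverse Martingales and a Proof for Random Signals}
\label{sect_random}

We prove Theorem~\ref{th_iid}. The argument for $\bar f_T$ in the proof of
Theorem~\ref{th_max} holds for every sequence of signals. It therefore suffices to
show that $\|Z_T\|_\mu\to0$ almost surely.

Let $\Kcal(x,x)\le c_\Fcal^2$ and $\alpha_t=\E\|c_t\|_\mu^2$, so that
$\sum_t\alpha_t\le v_0(\mu)$. Write $w_t(i)$ for the function $w_t(i,\cdot)$. By
(\ref{eq_update}), $w_t(t)=c_t/\sqrt{1+d_t}$, and exchangeability gives
$\E\sum_{i\le t}\|w_t(i)\|_\mu^2\le t\alpha_t$. The rows of $(\nu_{ti})$ have norms at
most~1. Conditioning on the signals, we get
\begin{equation}
\label{eq_iid}
\E\|Z_t\|_\mu^2\le\sigma^2t\alpha_t,\qquad
\E\|Z_t-Z_{t-1}\|_\mu^2\le\sigma^2\alpha_t\enspace.
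\end{equation}

Let ${\cal G}_t$ be generated by the unordered collection of the first $t$ pairs
$(x_i,\eps_i)$ and by all later pairs. These $\sigma$-algebras decrease, and $Z_t$ is
${\cal G}_t$-measurable. Let $r_t=(K_t+I)^{-1}(\eps_1,\ldots,\eps_t)'$. Block inversion
gives $\eps_t-Z_{t-1}(x_t)=(1+d_t)r_t(t)$, so
$Z_t-Z_{t-1}=w_t(t)(1+d_t)r_t(t)$. Given ${\cal G}_t$, each of the $t$ pairs is equally
likely to be the last one. Hence
\[
\delta_t=\E(Z_t-Z_{t-1}\mid{\cal G}_t)=\frac1t\sum_{i\le t}w_t(i)(1+d_{t,i})r_t(i)
\enspace,
\]
where $d_{t,i}\le c_\Fcal^2$ is the posterior variance at $x_i$ given the other $t-1$
signals. Since $\|(K_t+I)^{-1}\|\le1$, conditioning on the signals again gives
\begin{equation}
\label{eq_drift}
\E\|\delta_t\|_\mu^2\le\sigma^2(1+c_\Fcal^2)^2\alpha_t/t\enspace.
\end{equation}

Consider the block $2^k\le t<2^{k+1}$ and let $\beta_k$ be the sum of $\alpha_t$ over it.
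By (\ref{eq_iid}), some $t$ in the block has $\E\|Z_t\|_\mu^2\le2\sigma^2\beta_k$. The
variables $Z_t-Z_{t-1}-\delta_t$ are reverse martingale differences. By Doob's
inequality and (\ref{eq_iid}), the largest norm of their sum over a subinterval of
the block has second moment at most $16\sigma^2\beta_k$. By (\ref{eq_drift}) and the
Cauchy--Schwarz inequality, the sum of $\|\delta_t\|_\mu$ over the block has second
moment at most $\sigma^2(1+c_\Fcal^2)^2\beta_k$. Thus, with an absolute constant $C$,
\[
\sum_k\E\max_{2^k\le t<2^{k+1}}\|Z_t\|_\mu^2\le C\sigma^2(1+c_\Fcal^2)^2v_0(\mu)<\infty
\enspace,
\]
and $\|Z_T\|_\mu\to0$ almost surely. \qed

\section*{Appendix. A Bound on a Fourth Moment}

The following is a simple case of the Burkholder--Rosenthal inequality.

\begin{lemma}
\label{lem_fourth}
Let $\xi_1,\ldots,\xi_T$ be martingale differences in a Hilbert space with
$\|\xi_i\|\le b$. Suppose that their conditional second moments are bounded by
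non-random numbers $v_i$ with sum $v$. Then
$\E\|\sum_i\xi_i\|^4\le10v^2+2b^2v$.
\end{lemma}

\begin{proof}
Let $M_i=\xi_1+\ldots+\xi_i$. Square the equality
$\|M_i\|^2=\|M_{i-1}\|^2+(2\langle M_{i-1},\xi_i\rangle+\|\xi_i\|^2)$ and take
expectations. The term linear in $\xi_i$ vanishes, and the square of the bracket is
at most $8\|M_{i-1}\|^2\|\xi_i\|^2+2b^2\|\xi_i\|^2$. Hence
\[
\E\|M_i\|^4\le\E\|M_{i-1}\|^4+10v_i\E\|M_{i-1}\|^2+2b^2v_i\enspace.
\]
Use $\E\|M_{i-1}\|^2\le v$ and sum over $i$.
\end{proof}

\end{document}
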